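# Divergence of Ridge Pursuit with the Continuous Dictionary of Gaussian Chirps

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ridge pursuit selects the Gabor atom best correlated with the residual, then optimizes its scale and chirp rate while keeping its time and frequency. We study it in $L^2(\mathbb R)$, with complex Gaussian atoms, continuous parameters, and both maximizations performed exactly. We prove that it fails to converge on a dense set of signals, and that infinitely many iterations may capture an arbitrarily small fraction of the energy. In these examples every maximizer is unique, so that no unfavorable choice of atoms is involved. The residual is a finite Dirac comb, which the pursuit displaces tooth by tooth, alternately in time and in frequency, almost without loss.

*Index Terms*—Chirp modulation, convergence, greedy algorithms, matching pursuit, redundant systems, time–frequency analysis.

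## I. INTRODUCTION

Matching pursuit [1] expands a signal by repeatedly removing its projection on the best atom of a dictionary. By a theorem of Jones [2], the expansion converges whenever the dictionary is complete. This applies both to the multiscale Gabor dictionary and to the much larger dictionary of Gaussian chirps used by Bultan [3].

To avoid searching the larger dictionary, Gribonval [4] proposed *ridge pursuit*. It finds the best Gabor atom, then the best chirp with the same time and frequency [4, eqs. (5), (6)]. Each step removes at least as much energy as a Gabor step would. Convergence was left open in [4, Sec. VII].

The closest earlier result is Gribonval's counter-example [5], which shows that such a step-by-step comparison does not imply convergence for general partially greedy algorithms. Temlyakov [6] characterized the weakness sequences that guarantee convergence in every dictionary; see [7] for recent developments. Counter-examples in this theory are free to design the dictionary and the successive choices of atoms. Jacques and De Vleeschouwer [8] analyzed the local refinement of parametric atoms. To our knowledge, none of these works decides whether ridge pursuit converges.

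We show that, with continuous parameters and exact searches, it does not. The dictionary and the selection rule are both prescribed, and only the signal is at our disposal. In this setting, even a perfect estimator of the best scale and chirp rate does not make the method convergent.

Several ingredients are classical. Moving a vector by many nearly trivial projections is known as Zeno dragging [9], and it underlies divergent products of projections [10]. Combs are the standard signals that are sparse in both time and frequency [11], and changing their period through phases is the fractional Talbot effect [12]. We also use a maximal inequality of Moyua and Vega [13], which rests on Bourgain's Strichartz estimate [14].

Section II collects facts about chirps, and Section III states the theorem. Section IV shows how to transport a comb, and Section V how to hide it from the pursuit. The signal is built in Section VI. Four technical proofs are given in the appendices.

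## II. CONTINUOUS DICTIONARY OF GAUSSIAN CHIRPS

The dictionary $\mathcal D^+$ consists of the atoms

$$g_{(s,u,\xi,c)}(t)=\frac{1}{\pi^{1/4}\sqrt s}\exp\Big[-\frac{(t-u)^2}{2s^2}+i\xi(t-u)+\frac{ic}{2}(t-u)^2\Big] \tag{1}$$

with $s>0$ and $u,\xi,c\in\mathbb R$. The Gabor dictionary $\mathcal D$ is the subset $c=0$. The *center* of an atom is $z=(u,\xi)$, and its *bandwidth* is $b=(s^{-2}+c^2s^2)^{1/2}$. Up to a phase, its unitary Fourier transform is an atom of scale $b$ and center $(\xi,-u)$. The letter $C$ denotes absolute constants.

### A. Inner Products

For atoms $g,g'$, maximizing over $s$ and computing $\int|g||g'|$ give, respectively,

$$|g(t)|\le C|t-u|^{-1/2}, \tag{2}$$

$$|\langle g,g'\rangle|\le\Big(\frac{2ss'}{s^2+s'^2}\Big)^{1/2}\exp\Big[-\frac{(u-u')^2}{2(s^2+s'^2)}\Big]. \tag{3}$$

Both have Fourier counterparts, with $(b,\xi)$ in place of $(s,u)$. Atoms therefore tend weakly to zero when $(\log s,u,\xi,c)$ tends to infinity, and all the maxima below are attained.

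If $u=u'$, put $r=s^{-2}+s'^{-2}$ and $w=r-i(c-c')$. The Gaussian integral bounds $|\langle g,g'\rangle|$ by $(r/|w|)^{1/2}\exp[-r(\xi-\xi')^2/(2|w|^2)]$. Hence

$$u=u',\quad s,s'\ge K\quad\Longrightarrow\quad|\langle g,g'\rangle|\le C(K|\xi-\xi'|)^{-1/2}. \tag{4}$$

If $N$ unit vectors $g_i$ have pairwise inner products of modulus at most $1/N$, their Gram matrix has norm at most 2, so that

$$\sum_i|\langle R,g_i\rangle|^2\le2\|R\|^2. \tag{5}$$

### B. Pencils

The *pencil* $\mathcal P_z$ is the set of atoms with center $z$. We write

$$\mu_z(R)=\max_{g\in\mathcal P_z}|\langle R,g\rangle|,\qquad\gamma(R)=\max_{g\in\mathcal D}|\langle R,g\rangle|.$$

A *greedy step at $z$* replaces $R$ by $R-\alpha g$, where $g\in\mathcal P_z$, $\alpha=\langle R,g\rangle$, and $|\alpha|=\mu_z(R)$. We call $|\alpha|$ its *size*.

With $U_zf(t)=e^{i\xi(t-u)}f(t-u)$, we have $\mathcal P_z=U_z\mathcal P_0$. The atoms of $\mathcal P_0$ are even, so $\mu_z(U_zf)=0$ for odd $f$. For even functions we have the following bound.

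*Lemma 1:* If $f$ is an even Schwartz function, then
$$|\langle R,f\rangle|\le C\,\|(t^2-\partial_t^2)^2f\|\,\mu_0(R).$$

*Proof:* In the Hermite basis, the atoms of $\mathcal P_0$ are, up to phases, $(1-|w|^2)^{1/4}\sum_k\kappa_kw^kH_{2k}$ with $|w|<1$, where $\kappa_k^2=4^{-k}\binom{2k}{k}\ge(2k+1)^{-1}$. Cauchy's inequality on $|w|^2=1-1/(k+2)$ gives $|\langle R,H_{2k}\rangle|\le C(k+1)\mu_0(R)$. Since $(t^2-\partial_t^2)H_{2k}=(4k+1)H_{2k}$, the Cauchy–Schwarz inequality concludes the proof. ∎

The next lemma, proved in Appendix A, keeps greedy steps away from atoms of large bandwidth.

*Lemma 2:* Let $\|R\|\le2$, $0<\varepsilon\le1/10$, and $\xi\in\mathbb R$. Every interval of length $r$ contains a time $u$ with the following property. Any sequence of greedy steps at $(u,\xi)$, starting from $R$ and of sizes at least $\varepsilon$, uses only atoms of bandwidth at most $\varepsilon^{-C}/r$.

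## III. RIDGE PURSUIT

Starting from $R^0x=x$, ridge pursuit computes

$$g_m^\star=\arg\max_{g\in\mathcal D}|\langle R^{m-1}x,g\rangle|, \tag{6}$$

$$g_m=\arg\max_{g\in\mathcal P_{z_m}}|\langle R^{m-1}x,g\rangle|, \tag{7}$$

where $z_m$ is the center of $g_m^\star$. It then sets $R^mx=R^{m-1}x-\alpha_mg_m$, with $\alpha_m=\langle R^{m-1}x,g_m\rangle$. We call $g_m^\star$ the *anchor*, and the maximum in (6) its *value*. This value is at most $|\alpha_m|$.

*Theorem 1:* Consider (6) and (7) in complex $L^2(\mathbb R)$, with the continuous dictionaries above.

1) For every $\eta\in(0,1)$, there is a signal of norm 1 for which all maximizers are unique and $\|R^mx\|\ge1-\eta$ for all $m$.
2) The signals for which all maximizers are unique and $\lim_m\|R^mx\|>0$ are dense in $L^2(\mathbb R)$.

Since $\gamma(R^mx)\le|\alpha_{m+1}|\to0$, the residuals tend weakly to zero. For these signals, the series $\sum\alpha_mg_m$ therefore diverges in norm.

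Multiplication by $e^{it^2/2}$ maps $g_{(s,u,\xi,c)}$ to $g_{(s,u,\xi+u,c+1)}$ up to a phase, and maps pencils onto pencils. We apply it once and for all: **from now on, $\mathcal D$ denotes the atoms with $c=1$.** These have bandwidth at least 1, so that slowly varying signals are almost orthogonal to $\mathcal D$.

The proof follows the correlation of the residual with a slowly varying test function. In *driven* phases, small Gabor atoms planted in the signal dictate the centers $z_m$, and the test function moves. In *free* phases, it stays fixed while the anchor values decrease.

## IV. TRANSPORT OF COMBS

### A. Passages

An *$\varepsilon$-passage* is a finite sequence of functions $F_i\in L^2$ in which each transition is of one of two kinds.

- A *jump* is unrestricted. Its cost is $2\|F_{i+1}-F_i\|$.
- A *push* comes with an axis-parallel rectangle $Q$ of centers such that $\mu_z(F_i)\le\varepsilon/10$ for all $z\in Q$. Its cost is
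$$\sup\{|\langle R,F_{i+1}-F_i\rangle|:\ z\in Q,\ \|R\|\le2,\ \mu_z(R)\le3\varepsilon\}.$$

Thus greedy steps at $z\in Q$ hardly affect $\langle R,F_i\rangle$, and once they have made $\mu_z(R)$ small, $F_i$ can be exchanged for $F_{i+1}$.

The *cost* of a passage is the sum of the costs of its transitions. Its *width* is the smallest length in time of its rectangles. Unitary dilations, translations, and Fourier transforms carry passages to passages of the same cost.

### B. Moving the Teeth of a Row

Write $e(t)=e^{2\pi it}$, and let

$$h=\mathbf 1_{[0,1/2)}-\mathbf 1_{[-1/2,0)},\qquad\psi(t)=\int h(\nu)e(\nu t)\,d\nu=i\,\frac{1-\cos\pi t}{\pi t}.$$

The *tooth* $\psi$ is odd, its derivatives are bounded, and its integer translates are orthonormal. A *row of order $n$* is a function

$$F(t)=N^{-1/2}\sum_{j\in I}e^{i\theta_j}e^{i\xi_j(t-ja)}\psi(t-ja), \tag{8}$$

where $I\ni0$ is an interval of $N$ integers, $N,a\in[n/100,100n]$, and $|\xi_j|\le2\pi$. Two rows are *alike* if they have the same $I$ and $a$. Throughout, $n$ is sufficiently large.

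Cutting each tooth to its cell $|t-ja|\le a/2$ changes $F$ pointwise by at most $Cn^{1/2}\log n/(n^2+|t|)$, hence in norm by $O(n^{-1/2}\log n)$.

Fix a smooth even cutoff $0\le\chi\le1$, equal to 1 on $[-1/2,1/2]$ and supported in $[-1,1]$. For $1\le Y\le n^{1/4}$, let $\varphi(t)=\psi(t)\chi(t/Y)$, and let $F^Y$ be (8) with $\varphi$ in place of $\psi$. The cells are disjoint, so

$$\|F-F^Y\|\le CY^{-1/2}. \tag{9}$$

Near any tooth, there are centers from which the other teeth are hardly seen. The proof is in Appendix A.

*Lemma 3:* Let
$$G(t)=\sum_{0<|j|\le100n}\beta_je^{i\xi_j(t-ja)}\varphi(t-ja),\qquad|\beta_j|\le1,$$
with $a,\xi_j,Y$ as above, and let $0\le u\le1$. Every subinterval of $[-10,10]$ of length $2\pi/a$ contains a $\xi$ with $\mu_{(u,\xi)}(G)\le CY^2n^{-1/25}$.

*Proposition 1:* There is an absolute $\kappa>0$ with the following property. If $\delta=\varepsilon\sqrt n\in[n^{-\kappa},1]$, any two alike rows of order $n$ are joined by an $\varepsilon$-passage of cost at most $C\delta^\kappa$, whose rectangles are squares of side $n^{-4}$.

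*Proof:* Take $Y=\delta^{-2\kappa}$. By (9), jumps to and from the truncated rows cost $C\delta^\kappa$. We modify the truncated teeth one at a time, translating the row so that the current tooth has index 0.

Let $(\theta_0,\xi_0)$ and $(\theta_0',\xi_0')$ be its initial and final parameters. Take $\theta\in[0,2\pi)$ congruent to $\theta_0'-\theta_0$. Follow the path

$$(0,\xi_0)\to(0,\theta)\to(1,\theta)\to(1,0)\to(0,0)\to(0,\xi_0')$$

in $O(n)$ increments $\zeta=(u_\zeta,\xi_\zeta)$ of length at most $1/n$. At the point $z=(u,\xi)$, replace the tooth $\omega U_z\varphi$, where $|\omega|=1$, by

$$\omega U_zU_\zeta\varphi=\omega e^{i\xi u_\zeta}U_{z+\zeta}\varphi.$$

The accumulated phase is $\theta$, so the tooth ends as required.

We check that each replacement is a push. The other teeth form a function $N^{-1/2}G$ as in Lemma 3. Let $Q$ be the square centered at a point $(u,\xi')$ given by that lemma, with $|\xi'-\xi|\le2\pi/a$. Since $\mu_z(f)=\mu_0(U_z^{-1}f)$, we have, for bounded $z,z'$,

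$$|\mu_z(f)-\mu_{z'}(f)|\le C|z-z'|\,(\|f\|+\|f'\|+\|tf\|).$$

Apply this to $N^{-1/2}G$, for which the last factor is $O(n^2)$, and to the current tooth, for which $\mu_z=0$. For $z'\in Q$, we get

$$\mu_{z'}(F_i)\le CY^2n^{-1/2-1/25}\le\varepsilon/10,$$

provided $\kappa$ is small.

By Taylor's formula, $U_\zeta\varphi-\varphi=f+O(Y^Cn^{-2})$ in norm, where $f=i\xi_\zeta t\varphi-u_\zeta\varphi'$ is **even**. Replacing $U_zf$ by $U_{z'}f$ causes another error $O(Y^Cn^{-2})$. By Lemma 1, the push costs at most $CY^Cn^{-3/2}(\varepsilon+1/n)$. The $O(n^2)$ pushes together cost at most $CY^C\delta\le C\delta^\kappa$, again for small $\kappa$. ∎

### C. Changing the Size and Period of a Comb

For large powers of two $p,q$ and for $d>0$, define the unit vector

$$\Phi_{p,q,d}(t)=(pqd)^{-1/2}\,h\Big(\frac{t}{pd}\Big)\sum_{l\in\mathbb Z}h(l/q)\,e(lt/d).$$

A *scrambled comb* with parameters $(n,d)$ is a unit vector

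$$d^{-1/2}\sum_{-n/2\le j<n/2}\sigma_j\,\psi\Big(\frac nd(t-\tau-jd)\Big),\qquad\sigma_j=\pm1,\quad0\le\tau\le d. \tag{10}$$

*Proposition 2:* Let $n$ be a large power of two and $\delta=\varepsilon\sqrt n\in[n^{-\kappa},1]$. There are $\varepsilon$-passages in both directions, of cost at most $C\delta^\kappa$ and width at least $dn^{-6}$, between $\Phi_{n,n,d}$ and each of the following: $\Phi_{2n,2n,d}$, $\Phi_{n,n,2d}$, and any comb (10).

*Proof:* By dilation, take $d=1$. Let $p,q\in[n/2,4n]$, and write $\approx$ for equality up to $O(n^{-1/2}\log n)$ in norm, which a jump absorbs. With $\mathcal Ff(\nu)=\int f(t)e(-\nu t)\,dt$,

$$\mathcal F\Phi_{p,q,1}(\nu)=-(p/q)^{1/2}\sum_lh(l/q)\,\psi(p(\nu-l)) \tag{11}$$

is a dilated row. For $M\in\{1,2\}$, integers $j,r$, and $|y|\le1/(2M)$, summing two geometric series gives

$$\sum_{l\equiv r\ (\mathrm{mod}\ M)}h(l/q)\,e\big(l(j/M+y)\big)=e(rj/M)\,\frac qM\,\psi(qy)+O(1). \tag{12}$$

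Use (12) cell by cell with $M=1$. The $O(1)$ cells on which $h(t/p)$ is not constant contribute $O(n^{-1/2})$ in norm. Thus

$$\Phi_{p,q,1}\approx(q/p)^{1/2}\sum_jh(j/p)\,\psi(q(t-j))=-\mathcal F\Phi_{q,p,1}. \tag{13}$$

The comb is therefore a row in frequency and nearly a row in time, and Proposition 1 applies on either side.

For $v\in\{0,1/2\}$, consider

$$(pq)^{-1/2}\Big[h\Big(\frac tp-v\Big)\sum_{l\text{ even}}h(l/q)e(lt)+i\,h\Big(\frac tp+v\Big)\sum_{l\text{ odd}}h(l/q)e(lt)\Big].$$

Its transform is alike to (11). By (12) with $M=2$, the function itself is

$$\approx\frac12\Big(\frac qp\Big)^{1/2}\sum_j\Big[h\Big(\frac j{2p}-v\Big)+i(-1)^jh\Big(\frac j{2p}+v\Big)\Big]\psi\big(q(t-j/2)\big).$$

For $v=0$, the bracket has modulus $\sqrt2$ on $-p\le j<p$. For $v=1/2$, it has modulus 1 on $-2p\le j<2p$. It vanishes elsewhere. These rows are alike to the time rows (13) of $\Phi_{2p,q/2,1/2}$ and $\Phi_{4p,q/2,1/2}$, respectively.

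Two applications of Proposition 1 thus give the reversible moves

$$(p,q,d)\leftrightarrow(2p,q/2,d/2),\qquad(p,q,d)\leftrightarrow(4p,q/2,d/2).$$

By (13), their Fourier transforms give

$$(p,q,d)\leftrightarrow(p/2,2q,2d),\qquad(p,q,d)\leftrightarrow(p/2,4q,2d).$$

The first two assertions follow from the chains

$$(n,n,d)\leftrightarrow(4n,\tfrac n2,\tfrac d2)\leftrightarrow(2n,2n,d),$$

$$(n,n,d)\leftrightarrow(\tfrac n2,2n,2d)\leftrightarrow(2n,n,d)\leftrightarrow(n,2n,2d)\leftrightarrow(\tfrac n2,4n,4d)\leftrightarrow(n,n,2d).$$

For the third, translation by $\tau$ replaces (11) by an alike row, and the signs are then changed in the translated row (13). Undoing the dilations leaves every rectangle with length in time at least $dn^{-6}$. ∎

All the functions in these passages have norm at most 2.

## V. HIDING A COMB FROM THE PURSUIT

Fix an integer $A\ge3/\kappa$, and put

$$n_k=4^k,\qquad\varepsilon_k=2^{-k}k^{-A},\qquad\ell_k=k^{4A+6},\qquad d_k=2^{k^{4A+8}}. \tag{14}$$

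For every fixed $C$, we have $\varepsilon_k^{-C\ell_k}\le d_k$ when $k$ is large. We call $f$ *$k$-negligible* if $|\langle f,g\rangle|\le\varepsilon_k^5$ for every atom of bandwidth at least $\varepsilon_k^{7\ell_k}$. These atoms include all of $\mathcal D$.

We cannot predict the centers that a free pursuit will choose. We can, however, count the teeth they reach.

*Proposition 3:* Let $k$ be large and $\|R^-\|\le2$. There is a scrambled comb $F$ with parameters $(n_k,d_k)$, satisfying $\max_{\mathcal D^+}|\langle F,g\rangle|\le k^{-2}$, with the following property.

Suppose that $\|R\|\le2$ and that $R-R^-$ is $k$-negligible. Let $R'$ result from $R$ by ridge iterations with anchor values at least $\varepsilon_k$, interleaved with additive errors whose norms sum to at most $\varepsilon_k^{10}$. If $\alpha_i$ are the coefficients of these iterations, then

$$|\langle R'-R,F\rangle|\le\frac1{10}\sum_i|\alpha_i|^2+k^{-2}. \tag{15}$$

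*Proof:* Drop the index $k$. We have $\sum|\alpha_i|^2\le5$, so there are at most $5\varepsilon^{-2}$ iterations and $\sum|\alpha_i|\le5/\varepsilon$.

*1) A graph on the atoms.* Join two atoms when $|\langle g,g'\rangle|\ge\varepsilon^3$. By (3), scale and bandwidth change by a factor at most $\varepsilon^{-7}$ along an edge.

Call an atom of $\mathcal D$ *low* if $|\xi|\le1$. We claim that two low atoms at graph distance at most $2\ell+2$ satisfy $|u-u'|\le d/n$. Undo the multiplication by $e^{it^2/2}$, so that the first atom has scale $s$ and bandwidth $1/s$. Summing along the path the displacements allowed by (3) and its Fourier counterpart gives

$$|u-u'|\le sX,\qquad|(\xi-u)-(\xi'-u')|\le X/s,\qquad X=\varepsilon^{-C\ell}.$$

Hence $|u-u'|(|u-u'|-2)\le X^2$, and $|u-u'|\le X+2\le d/n$.

*2) Choice of $F$.* Let $\mathcal S$ be a maximal set of pairwise nonadjacent atoms with $|\langle R^-,g\rangle|\ge\varepsilon/4$. Applying (5) to any $\lceil200\varepsilon^{-2}\rceil$ of them would give a contradiction, so $|\mathcal S|\le C\varepsilon^{-2}$.

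For each member of $\mathcal S$, mark the time of one low atom within distance $\ell+1$, if there is one. By averaging, choose $\tau\in[0,d]$ so that at most $C\varepsilon^{-2}n^{-1/2}$ points of $\tau+d\mathbb Z$ lie within $2d/\sqrt n$ of a marked time.

Choose the signs so that, for every interval $I'$ of indices and all real $x,y$,

$$\Big|\sum_{j\in I'}\sigma_je^{i(xj+yj^2)}\Big|\le C\sqrt{n\log n}. \tag{16}$$

Such signs exist by Hoeffding's inequality and a union bound over the intervals and a grid of step $n^{-3}$ in $[0,2\pi]^2$.

*3) Few teeth are reached.* Let $f$ be the anchor or the chirp of some iteration. Its correlation with the current residual is at least $\varepsilon$. Since $\varepsilon^3\sum|\alpha_i|\le5\varepsilon^2$, either $|\langle R,f\rangle|\ge\varepsilon/2$, or $f$ is adjacent to the chirp of an earlier iteration. Every anchor therefore starts a path, through chirps of strictly decreasing indices, that ends at an atom $f$ with $|\langle R,f\rangle|\ge\varepsilon/2$.

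Consider a low anchor. If its path has length at most $\ell$, then $f$ has bandwidth at least $\varepsilon^{7\ell}$, so $|\langle R^-,f\rangle|\ge\varepsilon/4$. The anchor is then within distance $\ell+1$ of $\mathcal S$, and its time is within $d/n$ of a marked time.

Among the other low anchors, take a maximal family with mutual distances greater than $2\ell$. The first $\ell$ chirps of their paths have disjoint sets of indices, so the family has at most $5\varepsilon^{-2}/\ell$ members. Each of these other low anchors has its time within $d/n$ of that of a member.

Let $J$ be the set of indices $j$ in (10) such that $\tau+jd$ lies within $d/\sqrt n$ of the time of a low anchor. We have shown that

$$\rho:=|J|/n\le Ck^{2A}(n^{-1/2}+\ell^{-1})\le Ck^{-2A-6}.$$

*4) The remaining teeth are hardly seen.* Obtain $\tilde F$ from $F$ by truncating at $Y=n^{1/4}$ and deleting the teeth in $J$. Then $\|F-\tilde F\|\le C(n^{-1/8}+\sqrt\rho)$. We claim that $\mu_z(\tilde F)\le\varepsilon/10$ at the center of every anchor.

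If $|\xi|>1$, split the spectrum at $|\omega|=(n/d)^{2/3}$. The Fourier form of (2) and the bound $\|\partial_t\tilde F\|\le Cn/d$ give $\mu_z(\tilde F)\le C(n/d)^{1/3}$, which suffices.

Otherwise, translate and rescale so that the teeth are at $jn$. For $g\in\mathcal P_z$,

$$\langle\tilde F,g\rangle=n^{-1/2}\int\varphi(y)\sum_{j\notin J}\sigma_j\,\overline{g(jn+y)}\,dy.$$

Let $j_0$ be an integer nearest to $u/n$. If its term is present, then $|u-j_0n|>\sqrt n$, and the term is $O(n^{-1/4})$ by (2).

The sum over all indices $j\ne j_0$, including those in $J$, is $O(\sqrt s/n)$ by comparison with an integral. It is also $O(\sqrt{n\log n/s})$ by (16) and summation by parts. Taking the geometric mean, it is $O(n^{-1/5})$. The terms in $J\setminus\{j_0\}$ total at most $C\sum_{j\le|J|}(jn)^{-1/2}\le C\sqrt\rho$, by (2). As $\int|\varphi|\le Ck$, we obtain

$$\mu_z(\tilde F)\le Ck\,n^{-1/2}(n^{-1/5}+\sqrt\rho)\le\varepsilon/10.$$

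Iteration $i$ thus changes the correlation with $\tilde F$ by at most $|\alpha_i|^2/10$. Since $\|R'-R\|\le5$, (15) follows. Finally, step 4 applies to any single center with $|J|\le1$, which gives $\max_{\mathcal D^+}|\langle F,g\rangle|\le k^{-2}$. ∎

## VI. CONSTRUCTION OF THE SIGNAL

### A. Steering the Pursuit

We need to modify the signal without changing the atoms already selected. A *state* is a pair $(x,m)$, with $x$ in the Sobolev space $W^{2,2}(\mathbb R)$, whose first $m$ iterations satisfy two conditions.

- Each search (6) or (7) has a unique maximizer, at which the squared correlation has a negative definite Hessian.
- The anchors have distinct centers, $g_i\notin\mathcal D$, and $g_i^\star$ is not a critical point of $|\langle g_i,\cdot\rangle|^2$ on $\mathcal D$.

Its *residual* is $R=R^mx$. Its *ceiling* $\Lambda$ is the smallest anchor value so far, with $\Lambda=\infty$ if $m=0$. A state *extends* $(x,m)$ if it has the same first $m$ anchors and chirps.

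Use the coordinates $\mathbf p=(\log s,u,\xi,c)$. A past search with maximum $v$ at $\mathbf p_0$ has a *margin* $\varrho>0$, meaning that on its search set

$$|\langle R^{i-1}x,g_{\mathbf p}\rangle|\le v-\varrho\min(1,|\mathbf p-\mathbf p_0|^2). \tag{17}$$

For an atom $f$, let $V_f=\{Pf:P\text{ a polynomial},\ \deg P\le2\}$. This space contains $f$ and its first derivatives with respect to the parameters. Let $V$ be the sum of the $V_f$ over all selected anchors and chirps.

*Lemma 4:* Let $y_\nu\in W^{2,2}$ be orthogonal to $V$ and tend weakly to zero in $L^2$. Suppose that $\limsup_\nu\max_{\mathcal D^+}|\langle y_\nu,g\rangle|\le\lambda<\Lambda$. For large $\nu$, $(x+y_\nu,m)$ is a state with the same atoms and maxima, and with residual $R+y_\nu$. Each margin $\varrho$ becomes at least $\min(\varrho,v-\lambda)-o(1)$.

*Proof:* The function $\langle y_\nu,g_{\mathbf p}\rangle$ and its derivatives tend to zero locally uniformly. Its value and gradient vanish at $\mathbf p_0$. This gives (17) on compact sets. Outside a large compact set, $|\langle R^{i-1}x,g_{\mathbf p}\rangle|$ is as small as we wish, and the bound $\lambda$ applies. ∎

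The next two results are proved in Appendix B. In both, the tolerance $\vartheta>0$ is arbitrary.

*Lemma 5:* A state $(x,m)$ with $R\ne0$ extends to a state $(x',m+1)$ such that $x'-x$ and $R^mx'-R^mx$ have $W^{2,2}$ norm at most $\vartheta$. The old anchor values are unchanged, and the old margins decrease by at most $\vartheta$.

*Proposition 4:* Take a state $(x,m)$, a center $z$, and $0<\lambda<\Lambda$. Call $R'$ *reachable* if it results from $R$ by zero or more greedy steps at $z$ of size at least $\lambda$. Suppose that $\gamma(R')<\lambda$ for every reachable $R'$.

Then there are a reachable $R'$ with $\mu_z(R')\le\lambda$, an atom $T\in\mathcal D$ of arbitrarily small scale, and an extension $(x',m')$ such that

$$\|x'-x-\lambda T\|\le\vartheta,\qquad\|R^{m'}x'-R'\|\le\vartheta.$$

The new ceiling is at least $\lambda-\vartheta$, and each old margin becomes at least $\min(\varrho,v-\lambda)-\vartheta$.

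We call $\lambda T$ a *trigger*. It holds the anchor near $z$ until the pencil has been exhausted down to level $\lambda$, and is then removed by the pursuit.

### B. Proof of Theorem 1

Let $\eta>0$ be small. We prove the following claim.

*Claim:* Let $(x_0,m_0)$ be a state whose residual has norm at most $\eta$. There is a signal $x$ with $\|x-x_0\|\le1+C\sqrt\eta$, for which all maximizers are unique and $\lim_m\|R^mx\|\ge1-C\eta$.

*1) Initialization.* For large $k_0$, apply Proposition 3 to the residual, obtaining $F^{(k_0)}$. Add $F^{(k_0)}-\Pi_VF^{(k_0)}$ to the signal, where $\Pi_V$ is the orthogonal projector onto $V$. The correlations of this function with atoms tend uniformly to zero as $k_0\to\infty$, so Lemma 4 applies.

The comb has spectrum in $|\omega|\le\pi n_{k_0}/d_{k_0}$. Its correlation with an atom of bandwidth $b$ is therefore at most $C(n_{k_0}/(d_{k_0}b))^{1/2}$, and its projection on the fixed space $V$ is $O((n_{k_0}/d_{k_0})^{1/2})$. Hence the added function is $k_0$-negligible. We also take $k_0$ so large that $\Lambda\ge2\varepsilon_{k_0}$ and $\sum_{k\ge k_0}k^{-2}\le\eta$.

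Each stage $k\ge k_0$ has two phases, and we write $\varepsilon=\varepsilon_k$. From one state to the next, the residual changes by exact projection steps and by errors. We choose tolerances that sum to at most $\varepsilon_k^{10}$ in stage $k$. If $E$ is the sum of the squared sizes of the projection steps since initialization, then at all times

$$\|R\|^2+E\le1+C\eta\le4. \tag{18}$$

*2) Free phase.* It starts with $\Lambda\ge2\varepsilon$. Put $\Lambda^*=\min(\Lambda,2\varepsilon)$, and apply Lemma 5 as long as $\gamma(R)>\Lambda^*-\varepsilon^4$.

Each iteration lowers $\Lambda^*$ by at most $2\varepsilon^4$. By (18), at most $4\varepsilon^{-2}$ iterations can have anchor values of at least $\varepsilon$. The phase therefore stops, with

$$\Lambda^*\ge3\varepsilon/2,\qquad\gamma(R)\le\Lambda^*-\varepsilon^4. \tag{19}$$

Freeze this value of $\Lambda^*$, and call the residual $R^-$. Let $F^{(k+1)}$ be the comb that Proposition 3, at index $k+1$, associates with $R^-$.

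*3) A passage from $F^{(k)}$ to $F^{(k+1)}$.* Use Proposition 2 as follows.

- Pass to $\Phi_{n_k,n_k,d_k}$, and halve $n$ a total of $2\lceil\sqrt k\rceil$ times.
- Double $d$ until it equals $d_{k+1}$.
- Double $n$ until it equals $n_{k+1}$, and pass to $F^{(k+1)}$.

The hypothesis $n^{-\kappa}\le\varepsilon\sqrt n\le1$ holds throughout. The many dilations are inexpensive because they are performed on a comb with fewer teeth. The total cost is at most

$$C\sqrt k\,k^{-A\kappa}+Ck^{4A+7}2^{-\kappa\sqrt k}\le k^{-2},$$

and the width is at least $d_kn_{k+1}^{-6}$.

*4) Driven phase.* Go through this passage. At each push, choose $z$ in its rectangle by Lemma 2. If $\mu_z(R)\le3\varepsilon$, leave the state unchanged. Otherwise, apply Proposition 4 with an amplitude

$$\lambda\in(\Lambda^*-\varepsilon^4/2,\ \Lambda^*)\subset(\varepsilon,2\varepsilon)$$

smaller than the current ceiling and all previous amplitudes. Small tolerances keep the ceiling above $\Lambda^*-\varepsilon^4/2$, so such a choice remains possible.

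We check the hypothesis of Proposition 4. For any reachable $R'$, the difference $R'-R^-$ consists of errors of norm at most $\varepsilon^{10}$ and a combination of atoms with $\sum|\alpha_i|\le5/\varepsilon$. By Lemma 2, these atoms have bandwidth at most $2^{Ck}/d_k$. By (14) and the Fourier form of (3), $R'-R^-$ is $(k+1)$-negligible. With (19), this gives

$$\gamma(R')\le\Lambda^*-\varepsilon^4+\varepsilon^5<\lambda.$$

The same estimate shows that the next free phase meets the hypothesis of Proposition 3. That phase also starts with $\Lambda\ge\varepsilon_k\ge2\varepsilon_{k+1}$.

A greedy step of size $|\alpha|\ge\varepsilon$ changes the correlation with the current function of the passage by at most $|\alpha|^2/10$. After the steps at $z$, we have $\mu_z(R)\le3\varepsilon$. The transition to the next function thus changes the correlation by at most its cost.

*5) Energy balance.* Adding these bounds and (15), we find, at the start of every stage,

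$$\|R\|\ge\operatorname{Re}\langle R,F^{(k)}\rangle\ge1-C\eta-E/10.$$

On the other hand, (18) gives $\|R\|\le(1+\|R\|^2)/2\le1+C\eta-E/2$. Consequently

$$E\le C\eta,\qquad\|R\|\ge1-C\eta. \tag{20}$$

*6) Passage to the limit.* Each trigger $\lambda_iT_i$ causes a step of size greater than $3\varepsilon>\lambda_i$, so $\sum\lambda_i^2\le C\eta$. Choose the scales so small that $\sum_{i\ne j}|\langle T_i,T_j\rangle|\le1$. Then $\sum\lambda_iT_i$ converges and has norm at most $C\sqrt\eta$. The signals of the successive states converge in $L^2$ to some $x$ with $\|x-x_0\|\le1+C\sqrt\eta$. The number of iterations tends to infinity, since no fixed residual can satisfy (19) and (20) at every stage.

For a fixed search, the later amplitudes decrease, and the first of them is smaller than its maximum $v$. With tolerances that decrease fast enough, its margin therefore stays bounded away from zero. Inequality (17) passes to the limit, so the pursuit of $x$ selects exactly the constructed atoms, each as a unique maximizer.

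For any constructed state $(x',m)$, the vector $R^mx-R^mx'$ is a product of projections applied to $x-x'$. Its norm tends to zero along the construction, and (20) proves the claim.

*7) The two assertions.* For the first, take $x_0=0$ and $m_0=0$, normalize $x$, and let $\eta$ be small.

For the second, fix a small $\eta$, any $x_0\in W^{2,2}$, and $r>0$. Starting from $(x_0,0)$, apply Lemma 5 repeatedly, with rapidly decreasing tolerances of sum at most $r$. If the residual norms stay above $\eta r$, the limit argument of step 6 gives a counter-example within $r$ of $x_0$. Otherwise, we reach a state whose residual has norm at most $\eta r$. The claim, scaled by $r$, then gives a counter-example within $Cr$ of $x_0$. Since $W^{2,2}$ is dense in $L^2$, the theorem follows. ∎

## VII. COMMENTS

Theorem 1 concerns the two-step rule of [4] with continuous parameters and complex atoms. The implementation in [4] samples the dictionary, uses real atoms, and replaces (7) by a three-point estimate. We do not prove divergence for those variants. In particular, our triggers require freely chosen centers.

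The phenomenon is infinite-dimensional. In a fixed finite dimension, any rule at least as greedy as matching pursuit with a complete dictionary converges exponentially. We make no claim about the behavior of the algorithm on typical sounds.

## VIII. CONCLUSION

Gabor matching pursuit and chirp matching pursuit converge on every signal of $L^2(\mathbb R)$. With continuous parameters and exact searches, ridge pursuit lies between them at each step. Nevertheless, it diverges on a dense set of signals and can leave almost all the energy in the residual. A convergence guarantee in this setting requires a restriction on the signals or a change in the selection rule.

## APPENDIX A
## PROOFS OF THE PENCIL ESTIMATES

*Proof of Lemma 2:* We prove the Fourier version, in which the time is fixed, the frequency is chosen in an interval of length $r$, and the scale is to be bounded.

Let $N=\lceil3600\varepsilon^{-2}\rceil$ and $K=CN^3/r$, and take $N$ frequencies spaced by $r/N$. Suppose that each pencil contained an atom with $s\ge K$ and $|\langle R,g\rangle|>\varepsilon/20$. By (4), these atoms would have inner products at most $1/N$, contradicting (5). Choose a center whose pencil has no such atom, and move it to the origin.

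Put $K_1=10K/\varepsilon$, $S_0=Re^{-t^2/(2K_1^2)}$, and $B=R-S_0$. Then $\mu_0(B)\le\varepsilon/10$. For atoms with $s\le2K$, this follows from $\|t^2g\|\le s^2$. For $s>2K$, both $g$ and $e^{-t^2/(2K_1^2)}g$ are multiples, of norm at most 1, of atoms of scale at least $K$.

Next, for $0<\theta\le1/2$, $g\in\mathcal P_0$, and $S\in L^2$, we have

$$|\langle S,(|t|^{2\theta}-s^{2\theta})g\rangle|\le C\theta\,s^{2\theta}\mu_0(S). \tag{21}$$

To see this, reduce to $s=1$ and $c=0$ by dilation and chirp multiplication, and use

$$|t|^{2\theta}g=\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty(1-e^{-vt^2})\,g\,\frac{dv}{v^{1+\theta}}.$$

For $v\le1$, Lemma 1 bounds $|\langle S,(1-e^{-vt^2})g\rangle|$ by $Cv\mu_0(S)$. For $v\ge1$, the term 1 contributes $g/\Gamma(1-\theta)=(1+O(\theta))g$, and $e^{-vt^2}g$ is $(1+2v)^{-1/4}$ times an atom of $\mathcal P_0$. This proves (21).

Write the successive residuals as $S_i+B$, with $S_{i+1}=S_i-\alpha_ig_i$. Since the steps are greedy and $|\alpha_i|\ge\varepsilon$,

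$$\operatorname{Re}\big(\overline{\alpha_i}\langle S_i,g_i\rangle\big)\ge0.9|\alpha_i|^2,\qquad\mu_0(S_i)\le1.1|\alpha_i|.$$

Expand the square and apply (21) with $S=S_i$ and $S=g_i$. This gives

$$\big\||t|^\theta S_{i+1}\big\|^2\le\big\||t|^\theta S_i\big\|^2-(0.8-C\theta)\,s_i^{2\theta}|\alpha_i|^2.$$

Fix $\theta$ with $C\theta\le0.3$. As $\||t|^\theta S_0\|^2\le4K_1^{2\theta}$, we get $s_i^{2\theta}\le8K_1^{2\theta}\varepsilon^{-2}$ for every $i$. Hence $s_i\le\varepsilon^{-C}/r$. ∎

*Proof of Lemma 3:* Let $g=g_{(s,u,\xi,c)}$ and $w=s^{-2}+ic$. On the support of tooth $j$, we have $|t-u|\ge|j|a/2$. By (2) and one integration by parts against $e^{-w(t-u)^2/2}$, this tooth contributes at most

$$CY(|j|a)^{-1/2}\min\big(1,(|w||j|a)^{-1}\big).$$

Summing gives $|\langle G,g\rangle|\le CY/(a|w|^{1/2})$. This suffices unless $|c|\le n^{1/12-2}$, which we now assume.

We use the inequality of Moyua and Vega [13], also proved in [15, eq. (33)]: for every $\sigma>0$,

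$$\Big\|\sup_\tau\Big|\sum_{|j|\le N}\beta_je^{-i(xj+\tau j^2)}\Big|\Big\|_{L^6_x(0,2\pi)}\le C_\sigma N^{1/3+\sigma}\Big(\sum_j|\beta_j|^2\Big)^{1/2}.$$

The Dirichlet kernels of all subintervals of $[-N,N]$ are dominated on $[-\pi,\pi]$ by $C\min(N,1/|x|)$. A supremum over subintervals $I'$ thus costs only a factor $C\log N$. With $\beta_0=0$, the function

$$M_y(x)=\sup_{\tau,I'}\Big|\sum_{j\in I'}\beta_je^{i\xi_jy}e^{-i(xj+\tau j^2)}\Big|$$

therefore has mean at most $n^{5/6+o(1)}$, uniformly in $y$. Choose $\xi$ in the given interval so that $\int_{-Y}^YM_y(a\xi)\,dy\le Yn^{5/6+o(1)}$. This choice does not depend on $s$ or $c$.

Up to a bounded factor independent of $j$, $\overline{g(ja+y)}$ is $e^{-i(a\xi j+ca^2j^2/2)}$ times the weight

$$s^{-1/2}e^{-(ja+y-u)^2/(2s^2)}\,e^{-ica(y-u)j}.$$

For $|y|\le Y$, the supremum and total variation of this weight on $|j|\le100n$ are at most $Cs^{-1/2}Yn^{1/12}$. Summation by parts, followed by integration against $\varphi(y)$, gives

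$$|\langle G,g\rangle|\le Y^2s^{-1/2}n^{11/12+o(1)}.$$

Taking absolute values instead gives $|\langle G,g\rangle|\le CY\sqrt s/n$. The geometric mean of the two bounds is at most $Y^2n^{-1/24+o(1)}$. ∎

## APPENDIX B
## PROOFS OF THE STEERING RESULTS

*Proof of Lemma 5:* Polynomial multiples of distinct atoms are linearly independent. The inner products of a Schwartz function with the various spaces $V_f$ can therefore be prescribed separately. All the perturbations below are arbitrarily small in $W^{2,2}$, and $R$ always denotes the updated residual.

We first arrange, if $m\ge1$, that no old anchor is critical for $|\langle R,\cdot\rangle|^2$ on $\mathcal D$. Choose $y_0$ with the same inner products as $g_m$ against $V_{g_m}$, and orthogonal to the other spaces $V_f$. Add $\zeta y_0$ to the signal, with $\zeta\in\mathbb C$ small.

Criticality of $g_m$ in its pencil is equivalent to $R\perp(t-u_m)^2g_m$, and this is preserved. By nondegeneracy, all past maximizers are unchanged, and $R$ changes by $\zeta(y_0-g_m)$.

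At an old anchor, the gradient of the squared correlation is now a quadratic polynomial in $(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$, with leading term $|\zeta|^2\nabla|\langle g_m,\cdot\rangle|^2$. This term is nonzero at $g_m^\star$ by the definition of a state. It is nonzero at the other anchors because their centers differ from $z_m$, and for fixed shapes the modulus of the inner product of two atoms is a centered Gaussian in the difference of their centers. A generic $\zeta$ therefore works.

We now treat the search (6) by three perturbations orthogonal to $V$. They preserve the past by Lemma 4.

*1) Uniqueness.* The map $y\mapsto\max_g|\langle R+y,g\rangle|$ is continuous and convex on $\{y\in W^{2,2}:y\perp V\}$. By Mazur's theorem [16], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. Choose a small $y$ in this set.

Any two maximizers $f,f'$ then define the same subgradient, so $\omega f-\omega'f'\in V$ for some unimodular $\omega,\omega'$. Neither maximizer is an old atom, since the old atoms in the search set are not critical. Linear independence gives $f=f'$.

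*2) Nondegeneracy.* Choose $y_1\perp V$ with the same inner products as $\langle R,f\rangle f$ against all $Pf$ with $\deg P\le4$. The four parameter derivatives of $f$ are real-linearly independent modulo $\mathbb Cf$. Hence $|\langle y_1,\cdot\rangle|$, like $|\langle f,\cdot\rangle|$, has a nondegenerate local maximum at $f$. Since $\langle y_1,f\rangle=\langle R,f\rangle$, adding a small positive multiple of $y_1$ makes the unique maximum nondegenerate.

*3) General position.* By the same independence, for $f'$ near $f$, a small perturbation orthogonal to $V$ and to $f'$ can give the four-dimensional gradient of the squared correlation at $f'$ any value near its present one. We can thus make any nearby $f'\in\mathcal D$ critical on $\mathcal D$, and hence the unique nondegenerate maximizer. Choose $f'$ with a new center, and make the derivative in $c$ nonzero.

Finally, enlarge $V$ by the space of the new anchor. This anchor is the only previously selected atom in its pencil, and it is not critical there. The same three steps therefore apply to (7). In the last one, avoid the curves $c=1$ and $s^{-4}+(c-1)^2=(s^\star)^{-4}$, where $s^\star$ is the scale of the anchor. The second curve consists of the chirps $g$ in the pencil for which the anchor is critical for $|\langle g,\cdot\rangle|^2$ on $\mathcal D$. ∎

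*Proof of Proposition 4:* Let $z=(u,\xi)$ and $T_s=g_{(s,u,\xi,1)}$, with $s\to0$. Add $\lambda(T_s-\Pi_VT_s)$ to the signal, as Lemma 4 permits. Then apply Lemma 5 repeatedly with tolerance $s$. We pass to subsequences freely.

Suppose that, before an iteration, the residual is $\lambda T_s+R_s$, where $R_s$ converges in $W^{2,2}$ to a reachable $R'$. This holds initially, with $R'=R$. By (3), atoms whose correlation with $T_s$ stays away from zero have scales tending to zero, and so tend weakly to zero. Hence, uniformly in $g$,

$$|\langle\lambda T_s+R_s,g\rangle|\le\max\big(\lambda|\langle T_s,g\rangle|,|\langle R',g\rangle|\big)+o(1).$$

Since $\gamma(R')<\lambda$, the anchor has value $\lambda+o(1)$, and its correlation with $T_s$ tends to 1 in modulus.

We show that its center $(u',\xi')$ tends to $z$. Apply the unitary map $f\mapsto\sqrt s\,e^{-i\xi sy}f(u+sy)$. The residual becomes

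$$\lambda g_{(1,0,0,s^2)}(y)+\sqrt s\,R_s(u)+O(s^{3/2}|y|).$$

The anchor now has scale $1+o(1)$ and center $((u'-u)/s,\ s(\xi'-\xi))=o(1)$. Near these parameters, the squared correlation has a uniformly negative definite Hessian in the center. The first two terms above are even, so its gradient in the center, evaluated at center 0, is $O(s^{3/2})$. The rescaled center is thus $O(s^{3/2})$, which gives $u'-u=O(s^{5/2})$ and $\xi'-\xi=O(s^{1/2})$.

The chirp $g$ selected next has correlation at least $\lambda-o(1)$. There are two cases.

If its scale stays bounded below, then $\langle T_s,g\rangle\to0$ and $|\langle R',g\rangle|\ge\lambda-o(1)$. Its parameters stay in a compact set, and we may assume that they converge. Comparison with atoms of fixed scale and chirp rate shows that the limit is a greedy step for $R'$ at $z$, of size at least $\lambda$. The new residual again has the assumed form. This case occurs at most $\|R\|^2/\lambda^2$ times.

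If its scale tends to zero, then $\langle R_s,g\rangle\to0$, and so $|\langle T_s,g\rangle|\to1$. The same comparison gives $\mu_z(R')\le\lambda$, and the new residual tends to $R'$ in $L^2$. We stop here and take $s$ sufficiently small. ∎
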